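# Which Tournaments Can a Clustered Population Play, and by What Margin?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference-based evolutionary multi-objective optimization can save queries by clustering its population and letting the $K$ clusters duel through random members. We ask which cluster-level preferences can arise when the decision-maker ranks individual solutions consistently. With two objectives and a golden point on the Pareto front, the cluster tournament is always transitive. With three objectives, every tournament arises, with winning probabilities at least $\frac12+\frac1{16K}$. This margin is optimal up to a constant among all strongly stochastically transitive decision-makers. More generally, if only the edges of a graph of pseudoarboricity $d$ are prescribed, the optimal margin for random-utility decision-makers is $\Theta(1/d)$, for every graph. In particular, the best margin with which independent dice realize all $K$-vertex tournaments is $\Theta(1/K)$. Under logistic feedback with bounded utilities, every tournament still arises, but the cube of attainable matrices shrinks exponentially in $K$. We determine the exact exponential rate.

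## 1 Introduction

Multi-objective optimization (MO) ends with a human decision-maker (DM) choosing one trade-off from the Pareto front (PF). Preference-based evolutionary MO (PBEMO) supports this choice by asking the DM to compare solutions during the search. A population may hold hundreds of solutions, so the D-PBEMO framework of Huang, Wang and Li [1] partitions it into $K$ subsets and treats each as an arm of a dueling bandit. A duel compares one uniformly random member of each of two subsets. The target is the Copeland winner of the resulting averaged preference matrix.

Two basic questions about this matrix have, to our knowledge, not been answered.

- **What shape can it have?** The algorithm of [1] allows an arbitrary matrix, while its analysis assumes tight clustering, under which one subset beats all others. It is unclear how much structure follows from a consistent DM and geometric clusters alone.

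- **How strong can its cycles be?** Averaging can create cycles, as nontransitive dice show, and every tournament can be generated by comparing teams [2]. A learner, however, needs about $\Delta^{-2}$ direct duels to detect a margin $\Delta$. For the margin that can be guaranteed for all tournaments, the best bounds we can extract from earlier work are $\Omega(K^{-3/2}/\log K)$ and $O(K^{-1/2})$ (Appendix A).

This paper answers both questions through three results.

- **The number of objectives decides the shape.** Two objectives permit at most $2^{K-1}$ tournaments, all transitive. Three objectives permit all $2^{\binom K2}$, even with a noise-free DM and optimal $K$-means clusters.

- **The optimal margin is $\Theta(1/K)$.** On an arbitrary comparison graph it is $\Theta(1/d)$, where $d$ is the pseudoarboricity. There is no logarithmic loss and no further dependence on the graph.

- **Bounded logistic feedback makes the margin exponentially small.** The radius of the cube of attainable matrices is $e^{-\kappa K+O(\log K)}$, with an explicit $\kappa$ depending on the utility range.

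## 2 Preliminaries

### 2.1 Clustered Populations

Let $\mathbf F=(f_1,\dots,f_m)$ be the objectives. A finite population $\mathcal S$ of non-dominated solutions is partitioned into nonempty subsets $\tilde{\mathcal S}^1,\dots,\tilde{\mathcal S}^K$. The DM prefers $\mathbf x$ to $\mathbf y$ with probability $p^s(\mathbf x,\mathbf y)=1-p^s(\mathbf y,\mathbf x)$. We call these data an *instance*. As in [1], its subset-level preferences are

$$p_{i,j}=\frac1{|\tilde{\mathcal S}^i||\tilde{\mathcal S}^j|}\sum_{\mathbf x\in\tilde{\mathcal S}^i}\sum_{\mathbf y\in\tilde{\mathcal S}^j}p^s(\mathbf x,\mathbf y).$$

Subset $i$ *beats* subset $j$ if $p_{i,j}>\frac12$. We also use the skew-symmetric matrix $M_{i,j}=2p_{i,j}-1$.

**Definition 2.1.** Let $u:\mathcal S\to\mathbb R$ be a utility. We consider four classes of DMs.

- *Consistent* ($\mathsf{CON}$): $u(\mathbf x)\ge u(\mathbf x')$ implies $p^s(\mathbf x,\mathbf y)\ge p^s(\mathbf x',\mathbf y)$ for all $\mathbf y$. This is strong stochastic transitivity.
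- *Random-utility* ($\mathsf{RU}$): the DM adds i.i.d. noise to the two utilities and chooses the larger, breaking ties by a fair coin.
- *Noise-free* ($\mathsf{NF}$): a random-utility DM whose noise is zero.
- *Logistic with range $B$* ($\mathsf{LOG}_B$): $u(\mathcal S)\subseteq[0,B]$ and $p^s(\mathbf x,\mathbf y)=1/(1+e^{u(\mathbf y)-u(\mathbf x)})$.

Both $\mathsf{NF}$ and $\mathsf{LOG}_B$ are contained in $\mathsf{RU}$, the latter through Gumbel noise, and $\mathsf{RU}\subseteq\mathsf{CON}$. The simulated DM of [1] is logistic with a bounded utility.

Let $\mu_i$ be the law of the utility of a uniformly random member of $\tilde{\mathcal S}^i$. Then

$$M_{i,j}=\iint q(s,t)\,d\mu_i(s)\,d\mu_j(t),\tag{1}$$

where $q(s,t)=\operatorname{sgn}(s-t)$ for $\mathsf{NF}$ and $q(s,t)=\tanh\frac{s-t}2$ for $\mathsf{LOG}_B$. For a noise-free DM, the subsets are thus independent dice.

**Definition 2.2.** In a *golden-point instance*, the PF contains the objective vectors of $\mathcal S$, a point $\mathbf z^\star$, and centers $\mathbf c^1,\dots,\mathbf c^K$. Each member of $\tilde{\mathcal S}^i$ is strictly closer to $\mathbf c^i$ than to any other center in the objective space. The utility is a strictly decreasing function of $\|\mathbf F(\mathbf x)-\mathbf z^\star\|$.

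### 2.2 Margin and Radius

Let $H$ be a simple graph on $\{1,\dots,K\}$ with edge set $E\neq\emptyset$, and let $\mathcal D$ be a class of DMs.

**Definition 2.3.** The *margin* $\Delta_{\mathcal D}(H)$ is the supremum of those $\Delta$ for which every orientation of $H$ has an instance with $p_{i,j}\ge\frac12+\Delta$ on all arcs $i\to j$. The *radius* $\rho_{\mathcal D}(H)$ is the supremum of those $\rho$ for which every vector in $[\frac12-\rho,\frac12+\rho]^E$ is a limit of vectors $(p_{i,j})_{ij\in E,\,i<j}$ of instances. In both cases the DM must belong to $\mathcal D$.

Clearly $\rho_{\mathcal D}(H)\le\Delta_{\mathcal D}(H)$. For the complete graph we write $\rho_{\mathcal D}(K)$ and $\Delta_{\mathcal D}(K)$. The *pseudoarboricity* of $H$ is

$$d(H)=\max_{W\ne\emptyset}\left\lceil |E(W)|/|W|\right\rceil,$$

where $E(W)$ is the set of edges inside $W$. The complete graph has $d\le K/2$. Throughout, $C$ denotes an absolute constant and logarithms are natural.

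## 3 Main Results

We first examine the role of the number of objectives, then the optimal margin, and finally logistic feedback. All proofs are in Appendix B.

### 3.1 Number of Objectives

**What happens with two objectives?** The order of the PF survives averaging. As in [1], we exclude ties between subsets.

**Theorem 3.1.** *Consider a golden-point instance with $m=2$, a consistent DM, and $p_{i,j}\ne\frac12$ for $i\ne j$. Number the centers along the PF. Then the subset-level tournament is transitive, and the Copeland scores increase up to the winner and decrease after it. The DM's favorite member of $\mathcal S$ lies in the winning subset or in one adjacent to it.*

There are $2^{K-1}$ such unimodal rankings. Binary search finds the winner by deciding at most $\lceil\log_2K\rceil$ pairs of adjacent subsets.

**What happens with three objectives?** The geometry no longer restricts the laws $\mu_i$.

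**Proposition 3.2.** *Let $\mu_1,\dots,\mu_K$ be finitely supported laws on $\mathbb R$ with rational masses. They are the utility laws of a golden-point instance on the front $\{\mathbf f\ge0:f_1+f_2+f_3=\frac12\}$. The subsets can be taken to have equal sizes and to form the unique optimal $K$-means clustering.*

Every lower bound on a margin or radius below is therefore achieved by such three-objective instances. The upper bounds hold for any number of objectives and any partition.

### 3.2 Optimal Margin

Let $d=d(H)$. We build the laws $\mu_j$ in three steps. Laws symmetric about zero tie with each other, and we perturb them so that each edge is decided where a heavy atom of one law meets a light atom of the other. This gives an advantage of order $1/d$, whereas two light atoms would give only $1/d^2$.

**Step 1: Assign each edge to an endpoint.** Any set of $k$ edges touches at least $k/d$ vertices. By Hall's theorem, we can assign each edge to one of its endpoints so that no vertex receives more than $d$ edges. If $\{j,c\}$ is assigned to $j$, we say that $j$ *visits* $c$. Let $\Gamma(j)$ be the set of vertices that $j$ visits.

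**Step 2: Draw a site.** Put $\ell=\frac1{4d}$ and $h_j=1-\ell|\Gamma(j)|\ge\frac34$. The site $S_j$ equals $j$ with probability $h_j$, and equals each $c\in\Gamma(j)$ with probability $\ell$.

**Step 3: Mirror and shift.** Choose a parameter $x_{j,c}\in[-1,1]$ for each $c\in\Gamma(j)$, so there is one parameter per edge. Set $\zeta_j=0$ if $S_j=j$. If $S_j=c\neq j$, let $\zeta_j\in\{-1,1\}$ have mean $x_{j,c}$. With an independent fair sign $\epsilon_j$, let $\mu_j$ be the law of

$$X_j=3\epsilon_jS_j+\zeta_j.$$

**Theoretical Analysis.** This construction is optimal up to a constant on every graph.

**Theorem 3.3.** *For every graph $H$ with at least one edge,*

$$\frac1{32\,d(H)}\le\rho_{\mathsf{NF}}(H)\le\Delta_{\mathsf{NF}}(H)\le\Delta_{\mathsf{RU}}(H)\le\frac C{d(H)}.$$

*With a noise-free DM, every rational target within $1/(32d)$ of $\frac12$ is attained exactly. Every orientation is attained with margin at least $1/(32d)$ using $8d$ solutions per subset.*

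For tournaments, the upper bound needs only consistency, and it applies to almost every tournament.

**Theorem 3.4.** *For all but a fraction $e^{-K(K-1)/32}$ of the tournaments on $K\ge2$ vertices, every instance with a consistent DM has $p_{i,j}<\frac12+C/K$ on more than one eighth of the arcs $i\to j$. Consequently,*

$$\frac1{16K}\le\Delta_{\mathsf{NF}}(K)\le\Delta_{\mathsf{CON}}(K)\le\frac CK.$$

**Remark 1.** *Every rational preference matrix with entries within $1/(16K)$ of $\frac12$ comes from a noise-free golden-point instance with three objectives. In this range, an algorithm that uses only which subset won each duel faces the unrestricted Copeland problem of [3, 4].*

**Remark 2.** *With three objectives, the tournament does not reveal which subset holds the DM's favorite. Mix $\mu_i$ with a rational mass $\theta\in(0,1)$, split equally between a utility above all supports and one below them. For a noise-free DM, this multiplies row and column $i$ of $M$ by $1-\theta$. The tournament is unchanged, and subset $i$ now holds the favorite, even if it loses to every other subset.*

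### 3.3 Logistic Feedback

**Does noise restore transitivity?** It does not, however small the utility range is, but it greatly reduces the margin. Let $\mathcal K(r)=\int_0^{\pi/2}(1-r^2\sin^2\theta)^{-1/2}d\theta$ and

$$\kappa_B=\frac{2\pi\,\mathcal K(e^{-B})}{\mathcal K\big(\sqrt{1-e^{-2B}}\big)}.$$

Standard estimates for this ratio give $\pi^2/(B+\log4)\le\kappa_B\le\pi^2/B$.

**Theorem 3.5.** *For all $B>0$ and $K\ge3$,*

$$\frac{e^{-\kappa_B(K+3)}}{2(K+4)^4}\le\rho_{\mathsf{LOG}_B}(K)\le2K\,e^{-\kappa_B(K-3)}.$$

*In particular, every tournament arises for every $B>0$, and $K^{-1}\log\rho_{\mathsf{LOG}_B}(K)\to-\kappa_B$. For $K\ge C$, we also have $\Delta_{\mathsf{LOG}_B}(K)\le2e^{-\kappa_B\lfloor K/100\rfloor}$.*

## 4 Worked Example

Take the triangle, for which $d=1$. Let $1$ visit $2$, let $2$ visit $3$, let $3$ visit $1$, and set all parameters to $1$. Steps 1–3 give the following subsets.

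| Subset | Utilities of its eight solutions |
|---|---|
| $\tilde{\mathcal S}^1$ | $-5,-3,-3,-3,\ 3,\ 3,\ 3,\ 7$ |
| $\tilde{\mathcal S}^2$ | $-8,-6,-6,-6,\ 6,\ 6,\ 6,\ 10$ |
| $\tilde{\mathcal S}^3$ | $-9,-9,-9,-2,\ 4,\ 9,\ 9,\ 9$ |

Counting pairs gives $p_{1,2}=p_{2,3}=p_{3,1}=35/64$, in agreement with equation (3) below. By Proposition 3.2, these 24 solutions can form three optimal $K$-means clusters on a three-objective front. By Theorem 3.1, no two-objective golden-point instance has this matrix.

## 5 Limitations

- The constants in Theorems 3.3 and 3.4 are far apart. We determine only the order of the margin.
- On general graphs, our upper bound covers random-utility DMs. We do not know whether it extends to all consistent DMs.
- Theorem 3.5 gives the exact exponent for the radius. For the margin, it gives the exponent only up to a constant factor.
- The three-objective populations are worst-case constructions. We make no claim about how often an evolutionary algorithm produces cycles.

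## 6 Conclusion

We have determined how much of a DM's consistency survives averaging over clusters. With two objectives and a golden point on the front, transitivity survives. With three, every tournament is possible, and consistency limits the margins instead: the optimal order is $1/K$, and it becomes exponentially small under bounded logistic feedback. Natural next steps are to find the sharp constant and to study the populations that evolutionary search actually generates.

## A Related Works

### A.1 Dice and voting

Moon and Moser [2] showed that comparisons between teams generate every oriented graph. Later constructions include [5, 6]. The dice of Angel and Davis [5] have $O(K)$ faces, and hence margin $\Omega(K^{-2})$. For a single directed cycle, the optimal margin tends to $\frac14$ as the length grows [7].

McGarvey [8] realized every tournament by majority voting, and our mirrored sites adapt his idea of canceling an order against its reverse. Alon [9] proved that the optimal margin for voting is $\Theta(K^{-1/2})$. Dice induce a random order, so his upper bound applies to them.

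Conversely, $s$ voters can be turned into dice with $s$ faces by stacking their orders in blocks (see, for example, [10]). This divides the margin by $s$. Sampling $O(K\log K)$ of Alon's voters gives the bound $\Omega(K^{-3/2}/\log K)$ quoted in Section 1. Theorem 3.4 improves both bounds by polynomial factors. Theorem 3.1 is in the spirit of Black's theorem on single-peaked voters [11], although we average over alternatives.

### A.2 Bandit algorithms

Copeland dueling bandits with unrestricted matrices are studied in [3, 4]. Xu, Honda and Sugiyama [12] consider arms that are dice with observable faces. These works bound the cost of learning a given matrix, whereas we ask which matrices exist.

### A.3 Approximation of preference matrices

The upper bound in Theorem 3.3 is a chaining argument that applies Haussler's packing bound [13] on an adaptively refined grid. Block approximation of monotone matrices, used for Theorem 3.4, is familiar from matrix estimation [14, 15]. The upper bounds in Theorem 3.5 use the known connection between Zolotarev numbers and low-rank approximation of Cauchy-type kernels [16].

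## B Derivation and Theoretical Analysis

### B.1 Two and three objectives

*Proof of Theorem 3.1.* Order the PF by increasing $f_1$, so that $f_2$ decreases. For $i<j$, the vector $\mathbf c^j-\mathbf c^i$ has a positive first and a negative second coordinate. Hence

$$\|\mathbf f-\mathbf c^i\|^2-\|\mathbf f-\mathbf c^j\|^2=2\langle\mathbf f,\mathbf c^j-\mathbf c^i\rangle+\text{const}$$

increases along the PF, and all of $\tilde{\mathcal S}^i$ precedes all of $\tilde{\mathcal S}^j$. Both $|f_1-z_1^\star|$ and $|f_2-z_2^\star|$ decrease up to $\mathbf z^\star$ and increase after it. The utility therefore increases up to $\mathbf z^\star$ and decreases after it.

Let $i<j<k$ and $\mathbf x\in\tilde{\mathcal S}^j$. If $\mathbf x$ precedes $\mathbf z^\star$, its utility is at least that of every member of $\tilde{\mathcal S}^i$. By consistency, its average winning probability against $\tilde{\mathcal S}^k$ is at least $p_{i,k}$. Otherwise its utility is at least that of every member of $\tilde{\mathcal S}^k$, and this average is at least $\frac12$. Averaging over $\mathbf x$, and arguing symmetrically, gives

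$$p_{j,k}\ge\min\{p_{i,k},\tfrac12\},\qquad p_{j,i}\ge\min\{p_{k,i},\tfrac12\}.\tag{2}$$

There are no ties, so whichever of $i,k$ loses to the other also loses to $j$. Thus no triple is cyclic, and the tournament is transitive. The middle member of a triple is never its worst, so the scores are unimodal.

Finally, let the favorite lie in $\tilde{\mathcal S}^a$. If $i\le a-2$, every member of $\tilde{\mathcal S}^{i+1}$ has utility at least that of every member of $\tilde{\mathcal S}^i$. So $i+1$ beats $i$, and $i$ is not the winner. The case $i\ge a+2$ is symmetric. ∎

*Proof of Proposition 3.2.* Write each $\mu_i$ as the uniform law on a list $v_{i,1},\dots,v_{i,n}$, with a common length $n$. Let $\mathbf z^\star$ be the center of the triangular front, and use polar coordinates about it in the plane of the front. Choose $r>0$ so that the front contains the disc of radius $2r$.

Place $\mathbf c^i$ at radius $r$ and angle $2\pi i/K$. For small $\tau>0$, place the $a$-th member of $\tilde{\mathcal S}^i$ at radius $r-\tau v_{i,a}$ and angle $2\pi i/K+\tau a$. These points are distinct, and the utility $u=(r-\|\mathbf F-\mathbf z^\star\|)/\tau$ takes the values $v_{i,a}$ on them.

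As $\tau\to0$, each subset shrinks to its center. For small $\tau$ we therefore have a golden-point instance, and its $K$-means cost tends to zero. Any other partition into at most $K$ parts has a part that meets two subsets, so its cost stays bounded away from zero. ∎

### B.2 Lower bound in Theorem 3.3

Let the $X_j$ of Step 3 be independent, and suppose that $j$ visits $k$. We compute $M_{j,k}=\mathbb E\operatorname{sgn}(X_j-X_k)$.

The blocks $\pm3c+\{-1,0,1\}$ do not overlap. If $S_j\ne S_k$, the comparison is decided by the fair sign attached to the larger site, so it has mean zero. If $S_j=S_k$ and $\epsilon_j\ne\epsilon_k$, it again has mean zero. Otherwise it equals $\operatorname{sgn}(\zeta_j-\zeta_k)$.

Since $k$ does not visit $j$, there are two kinds of common site.

- The site $k$ is shared with probability $\ell h_k$. There, $\operatorname{sgn}(\zeta_j-\zeta_k)=\zeta_j$.
- Each $c\in\Gamma(j)\cap\Gamma(k)$ is shared with probability $\ell^2$. There, $\operatorname{sgn}(\zeta_j-\zeta_k)=(\zeta_j-\zeta_k)/2$.

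The signs $\epsilon_j,\epsilon_k$ agree with probability $\frac12$, so

$$M_{j,k}=\frac\ell2\Big(h_k\,x_{j,k}+\frac\ell2\sum_{c\in\Gamma(j)\cap\Gamma(k)}(x_{j,c}-x_{k,c})\Big).\tag{3}$$

This defines a linear map $x\mapsto M$ from $\mathbb R^E$ to itself, with rational coefficients. At any coordinate with $|x_{j,k}|=\|x\|_\infty$,

$$\operatorname{sgn}(x_{j,k})\,M_{j,k}\ge\frac\ell2\Big(\frac34-\ell d\Big)\|x\|_\infty=\frac{\|x\|_\infty}{16d}.\tag{4}$$

The map is therefore invertible, and every target with $\|M\|_\infty\le1/(16d)$ has a preimage in $[-1,1]^E$. A rational target has a rational preimage, so Proposition 3.2 realizes it exactly. Since $p_{j,k}-\frac12=M_{j,k}/2$, we get $\rho_{\mathsf{NF}}(H)\ge1/(32d)$.

Given an orientation, choose $x\in\{-1,1\}^E$ accordingly. Then (4) holds on every edge. All masses are multiples of $1/(8d)$, so $8d$ solutions per subset suffice. ∎

### B.3 Upper bound in Theorem 3.3

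A finite set $\mathcal N\subset\mathbb R^E$ is an *$\varepsilon$-cover* for a class of DMs if every instance with such a DM has some $\hat p\in\mathcal N$ with

$$\frac1{|E|}\sum_{ij\in E,\,i<j}|p_{i,j}-\hat p_{i,j}|\le\varepsilon.$$

**Lemma B.1.** *Let $\mathcal N$ be an $\varepsilon$-cover. The fraction of orientations for which some instance has $p_{i,j}\ge\frac12+8\varepsilon$ on at least seven eighths of the arcs is at most $|\mathcal N|e^{-|E|/8}$.*

*Proof.* Take such an orientation and instance, with approximant $\hat p$. By Markov's inequality, at most one eighth of the edges have error $8\varepsilon$ or more. So the orientation agrees with the signs of $\hat p-\frac12$ on at least three quarters of the edges. For fixed $\hat p$, Hoeffding's inequality bounds the fraction of such orientations by $e^{-|E|/8}$. A union bound over $\mathcal N$ finishes the proof. ∎

We use Haussler's theorem [13] in the following form. Let $\mathcal G$ be a class of $\{0,1\}$-valued functions on a finite probability space, with VC dimension at most $D$, where $D\ge1$. For $0<\varepsilon\le1$, there is a subset of $\mathcal G$ of size at most

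$$e(D+1)(2e/\varepsilon)^D\le(41/\varepsilon)^D$$

that approximates every member of $\mathcal G$ within $\varepsilon$ in $L^1$. We call this subset an $\varepsilon$-net.

**Lemma B.2.** *For every graph on $K$ vertices and every integer $J\ge1$, the class $\mathsf{RU}$ has a $(20\cdot2^{-J})$-cover with $\log|\mathcal N|\le20K2^J$.*

*Proof.* Let $X_i$ be the noisy utility of a random member of $\tilde{\mathcal S}^i$, with the $X_i$ independent. Put $w_{i,j}=\mathbb P(X_i>X_j)$. Then $p_{i,j}=\frac12(1+w_{i,j}-w_{j,i})$. It suffices to approximate $w$ with mean error $20\cdot2^{-J}$ over the $n_0=2|E|$ ordered pairs of adjacent vertices.

Let $Q_i:[0,1]\to\mathbb R$ be a nondecreasing quantile function of $\arctan X_i$. Then

$$w_{i,j}=\int_0^1\!\!\int_0^1g(i,j,s,t)\,ds\,dt,\qquad g(i,j,s,t)=\mathbb I\big(Q_i(s)>Q_j(t)\big).$$

Let $\mathcal G$ be the class of all such $g$, as $Q_1,\dots,Q_K$ range over nondecreasing functions.

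A *level-$k$ cell* is an ordered adjacent pair together with a closed dyadic square of side $2^{-k}$. A member of $\mathcal G$ *splits* a cell if its values at the four corners are not all equal. We need three facts.

1. If $g$ does not split a cell, it is constant on that cell. This holds because $g$ is nondecreasing in $s$ and nonincreasing in $t$.
2. Each $g$ splits at most $2^{k+1}n_0$ level-$k$ cells. Indeed, a split cell has value $0$ at its upper left corner and $1$ at its lower right corner. Since $g$ is monotone along lines $s+t=\text{const}$, each of the $2^{k+1}-1$ antidiagonals of cells contains at most one split cell per ordered pair.
3. On points with $s,t\in2^{-k-1}\mathbb Z$, the class $\mathcal G$ has VC dimension at most $3K2^k$. Indeed, the functions $Q_i(s)-Q_j(t)$ restricted to these points lie in a linear space of dimension at most $K(2^{k+1}+1)$.

*Encoding.* Fix $g\in\mathcal G$, and let $A_0$ consist of all level-$0$ cells. For $k=0,\dots,J-1$, do the following, stopping early if $A_k$ is empty.

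- For each cell of $A_k$, list the nine corners of its four children. Give the combined list, with multiplicities, the uniform measure.
- Take an $\varepsilon_k$-net of $\mathcal G$ for this measure, where $\varepsilon_k=4^{k-J}$. The net is fixed in advance as a function of $k$ and $A_k$. Choose a member $g_k$ within $\varepsilon_k$ of $g$.
- Let $A_{k+1}$ consist of the children of cells in $A_k$ that $g_k$ splits. Label every other child with the constant value of $g_k$ on it.

Finally, label the cells of $A_J$ with $0$. The labels define a function $\hat g$ almost everywhere, and integrating it defines $\hat w$. Since each $g_k$ belongs to $\mathcal G$, Fact 2 gives $|A_k|\le2^{k+1}n_0$ for all $k$.

*Error.* If $g_k=g$ at all nine points of a cell in $A_k$, its labeled children are correct by Fact 1. At most $9\varepsilon_k|A_k|$ cells fail this condition, and each has area $4^{-k}$. Therefore

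$$\frac1{n_0}\sum_{(i,j)}|w_{i,j}-\hat w_{i,j}|\le\sum_{k<J}18\cdot2^k4^{-J}+2\cdot2^{-J}\le20\cdot2^{-J}.$$

*Size.* The vector $\hat w$ is determined by the successive choices $g_0,\dots,g_{J-1}$. By Fact 3 and Haussler's theorem, the logarithm of the number of possible sequences is at most

$$\sum_{k<J}3K2^k\big(\log41+(J-k)\log4\big)\le3K2^J(\log41+2\log4)\le20K2^J.\qquad∎$$

*Proof of the upper bound.* Choose $W$ maximizing $d_0=|E(W)|/|W|$. Since $d_0\ge\frac12$, we have $d(H)\le2d_0$. If $d_0<640$, the claim follows from $\Delta_{\mathsf{RU}}(H)\le\frac12$.

Otherwise choose $J\ge1$ with $d_0/640<2^J\le d_0/320$, and apply Lemma B.2 to the graph induced on $W$. The resulting cover has $\log|\mathcal N|\le|E(W)|/16$. By Lemma B.1, some orientation of $E(W)$ cannot be attained with margin $160\cdot2^{-J}$, which is at most $C/d(H)$. Extend this orientation arbitrarily to $H$. ∎

### B.4 Consistent decision-makers

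*Proof of Theorem 3.4.* The lower bound follows from Theorem 3.3. For the main claim we may assume $K\ge100$, by enlarging $C$. Put $r=\lfloor K/100\rfloor$.

Sort the solutions by increasing utility and represent them by consecutive intervals of $[0,1]$. Each member of $\tilde{\mathcal S}^i$ receives length $1/(K|\tilde{\mathcal S}^i|)$. Let $\nu_i$ be the uniform law on the intervals of subset $i$, so that $K^{-1}\sum_i\nu_i$ is Lebesgue measure.

By consistency, $p^s$ becomes a function $\psi:[0,1]^2\to[0,1]$ that is nondecreasing in its first argument and nonincreasing in its second. Moreover, $p_{i,j}=\iint\psi\,d\nu_i\,d\nu_j$. We discretize $\psi$ and then the $\nu_i$.

Cut $[0,1]$ into $r$ equal bins. On the product of bins $a$ and $b$, replace $\psi$ by the constant $\psi_{a,b}=\lfloor r\psi(a/r,b/r)\rfloor/r$. The oscillation of $\psi$ on this square is at most

$$\psi\big(\tfrac ar,\tfrac{b-1}r\big)-\psi\big(\tfrac{a-1}r,\tfrac br\big).$$

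These differences telescope to at most $1$ along each of the $2r-1$ antidiagonals. Including the rounding, $\psi$ changes by at most $3/r$ in $L^1$. Since $K^{-2}\sum_{i,j}\nu_i\otimes\nu_j$ is Lebesgue measure, the mean change over all $K^2$ entries $p_{i,j}$ is at most $3/r$.

Next, round the cumulative bin masses of each $\nu_i$ down to multiples of $1/r$. This yields another probability vector. By summation by parts, it changes the mean of any monotone $[0,1]$-valued sequence by at most $1/r$. Doing this in both arguments changes each entry by at most $2/r$. The total mean error over pairs $i<j$ is thus at most $(5/r)K^2/\binom K2\le20/r$.

The approximation is specified by $K$ cumulative sequences and the $r$ rows of $(\psi_{a,b})$. Each is a monotone sequence of length $r$ with $r+1$ possible values, so each has at most $\binom{2r}r\le4^r$ possibilities. We obtain a $(20/r)$-cover for $\mathsf{CON}$ with

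$$\log|\mathcal N|\le r(K+r)\log4\le\frac{K(K-1)}{32}.$$

Lemma B.1 now proves the claim, with threshold $160/r\le C/K$. ∎

### B.5 Logistic feedback

In this subsection $q(s,t)=\tanh\frac{s-t}2=\frac{e^s-e^t}{e^s+e^t}$. We use three published results.

- **Zolotarev numbers** [16, Section 3]. The number
$$Z_k=\min_{t_1,\dots,t_k\in[0,B]}\ \max_{s\in[0,B]}\ \prod_{a=1}^kq(s,t_a)^2$$
is the Zolotarev number of the intervals $[-e^B,-1]$ and $[1,e^B]$. It satisfies
$$e^{-\kappa_Bk}\le Z_k\le4e^{-\kappa_Bk}.\tag{5}$$
- **Schur's identity** [17]. For even $n$, $\operatorname{Pf}\big[q(t_a,t_b)\big]_{a,b\le n}=\prod_{a<b}q(t_a,t_b)$.
- **Sign rank** [18]. For all large $n$, there is an $n\times n$ sign pattern such that every real matrix with that pattern has rank at least $n/32$.

*Proof of Theorem 3.5, upper bounds.* Let $t_1,\dots,t_k$ attain $Z_k$, and put $\phi(s)=\prod_aq(s,t_a)$. Write $y=e^s$, $z=e^t$, $y_a=e^{t_a}$ and $D_\pm(y)=\prod_a(y\pm y_a)$. The polynomial $D_+(y)D_+(z)-D_-(y)D_-(z)$ vanishes when $z=-y$, so it is divisible by $y+z$. Hence

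$$q(s,t)-q(s,t)\phi(s)\phi(t)=\frac{R(y,z)}{D_+(y)D_+(z)},$$

where $R$ is a polynomial of degree at most $k$ in $y$.

The right side is a sum of $k+1$ products of a function of $s$ and a function of $t$. Also $|q(s,t)\phi(s)\phi(t)|\le Z_k$ on $[0,B]^2$. By (1), every attainable $M$ is entrywise within $Z_k$ of a matrix of rank at most $k+1$.

Take $k=K-3$. The $(K-1)$-st largest singular value of every attainable $M$, and of every limit of such matrices, is then at most $KZ_{K-3}$. Consider the skew-symmetric target with entries $\pm2\rho$ on a maximum matching and zero elsewhere. It has at least $K-1$ singular values equal to $2\rho$. Thus $2\rho\le KZ_{K-3}$, and (5) gives the bound on the radius.

For the margin, take $k=\lfloor K/100\rfloor$. For large $K$ we have $k+1<\lfloor K/2\rfloor/32$. Orient the pairs between two disjoint sets of $\lfloor K/2\rfloor$ vertices by the sign pattern from [18]. A realization with margin greater than $Z_k/2$ would give a matrix of rank at most $k+1$ with this pattern, which is impossible. Now apply (5).

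*Proof of Theorem 3.5, lower bound.* Put $r=\lfloor K/2\rfloor$ and $n=2r+4$. Choose $t_1,\dots,t_n\in[0,B]$ to maximize $\prod_{a<b}|q(t_a,t_b)|$, as in the classical construction of Fekete points. Let $Q=[q(t_a,t_b)]$, which is invertible by Schur's identity.

Each $t_a$ maximizes the product when the other points are held fixed. Therefore

$$\Pi_a:=\prod_{c\ne a}|q(t_a,t_c)|\ge\sqrt{Z_{n-1}}.$$

The matrix $Q^{-1}$ has zero diagonal. Up to sign, its $(a,b)$ entry is the Pfaffian of $Q$ with rows and columns $a,b$ deleted, divided by $\operatorname{Pf}Q$. Schur's identity gives

$$|(Q^{-1})_{a,b}|=\frac{|q(t_a,t_b)|}{\Pi_a\Pi_b}\le\frac1{Z_{n-1}}.$$

So every singular value of $Q$ is at least $\sigma=Z_{n-1}/n$.

Let $V=\{\mathbf 1,Q\mathbf 1\}^\perp$, which has codimension two. The Hermitian matrix $\mathrm iQ$ has $n/2$ eigenvalues that are at least $\sigma$. By Cauchy interlacing, its compression to $V$ has at least $n/2-2=r$ such eigenvalues. The real normal form of a skew-symmetric matrix then gives orthonormal vectors $\mathbf e_1,\mathbf e_1',\dots,\mathbf e_r,\mathbf e_r'\in V$ with

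$$\mathbf e_a^\top Q\,\mathbf e_a'=s_a\ge\sigma,$$

such that $Q$ pairs vectors with different indices to zero.

Let $Y$ be any skew-symmetric $K\times K$ matrix with $|Y_{i,j}|\le Z_{n-1}/n^4$. Its normal form is

$$Y=\sum_{a\le r}\lambda_a\big(\alpha_a\beta_a^\top-\beta_a\alpha_a^\top\big),$$

where the vectors $\alpha_a,\beta_a$ are orthonormal and $0\le\lambda_a\le KZ_{n-1}/n^4\le\sigma/n^2$. Define

$$\mathbf v_i=\sum_{a\le r}\sqrt{\lambda_a/s_a}\,\big(\alpha_a(i)\,\mathbf e_a+\beta_a(i)\,\mathbf e_a'\big).$$

Then $\mathbf v_i^\top Q\mathbf v_j=Y_{i,j}$, and $\|\mathbf v_i\|\le1/n$ by Bessel's inequality.

Since $\mathbf v_i\perp\mathbf 1$, the vector $\mu_i=\mathbf 1/n+\mathbf v_i$ is a probability law on $\{t_1,\dots,t_n\}$. Since $\mathbf 1^\top Q\mathbf 1=0$ and $\mathbf v_i\perp Q\mathbf 1$, equation (1) gives $M=Y$. Approximating the masses by rationals and applying Proposition 3.2 shows that $Y$ is a limit of attainable matrices. Hence

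$$\rho_{\mathsf{LOG}_B}(K)\ge\frac{Z_{n-1}}{2n^4}\ge\frac{e^{-\kappa_B(K+3)}}{2(K+4)^4},$$

by (5) and $n\le K+4$. ∎
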